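\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage[breaklinks=true]{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Cyclic Coordinate Descent after a Single Shuffle: a Sharp Rate for Least Squares and an Obstruction for the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic Coordinate Descent (CD) is the standard solver for high-dimensional regression. Unlike Frank-Wolfe and randomized coordinate methods, it can need a number of passes that grows with the number $p$ of features, because the features may be badly ordered. The obvious remedy is to shuffle them once and keep that order.

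In this paper, we determine what this remedy achieves. For least squares, and hence for the Gauss-Seidel and Kaczmarz iterations, we prove that the expected error after $k$ passes is $\cO(\log^6(2pk)/\sqrt{k})$ for every design, and that the exponent $1/2$ is optimal. For the Lasso, we prove that no bound of this form holds with any exponent: there are problems with $\log p=\cO(\log^{11}k)$ on which CD, started from zero, has error $\Omega(\log^{-32}k)$ for almost every order. Adding one midpoint step per pass restores the $\cO(1/k)$ rate of Frank-Wolfe, for every order.
\end{abstract}

\section{Introduction}

Regression problems with millions of features are now routine, and the \emph{Lasso} \cite{tibshirani} is one of the main tools for solving them. At this scale, the cost of a solver is measured in passes over the features. A useful guarantee should bound the number of passes with little or no dependence on the number $p$ of features.

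The Frank-Wolfe (FW) method \cite{jaggi} and Stochastic Coordinate Descent (SCD) \cite{shwartz} have such a guarantee: they reach accuracy $\varepsilon$ in $\cO(1/\varepsilon)$ passes when the solution has bounded $\ell_1$-norm. The most widely used solver, however, is based on \emph{cyclic} Coordinate Descent (CD) \cite{friedman}. Frandi \textit{et al.} \cite{frandi}, who use it as the baseline for a randomized FW method, list its iteration count as unknown. With a badly chosen order, CD needs $\Omega(p)$ passes. We ask what happens with a typical order, that is, when the features are shuffled once and then always scanned in the same way. This preserves sequential access to the data, and it also describes the unmodified algorithm when the features are exchangeable.

Our contributions are the following:
\begin{itemize}
\item For least squares, we prove that a single shuffle reduces the dependence on $p$ to a polylogarithmic factor. The error after $k$ passes is $\tilde\cO(1/\sqrt k)$ for every design (Theorem~\ref{thm:ls}), and this is tight (Proposition~\ref{prop:lower}). To our knowledge, this is the first bound for a fixed order and a general design with no polynomial dependence on $p$ or on the spectral norm of the design.
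\item We prove that the same is false for the Lasso. Starting from zero, CD can need $\exp(\varepsilon^{-\Omega(1)})$ passes for almost every order, although $\log p$ is polynomial in $1/\varepsilon$ (Theorem~\ref{thm:lasso}).
\item We show that one midpoint step per pass gives an $\cO(1/k)$ rate on the Lasso, independently of $p$ and of the order (Proposition~\ref{prop:mid}).
\end{itemize}

\subsubsection*{Structure of the Paper}
Section~\ref{sec:problem} states the problem and reviews earlier work. Section~\ref{sec:cd} recalls the algorithm and gives two limits on what can be expected of it. Section~\ref{sec:ls} treats least squares, Section~\ref{sec:lasso} treats the Lasso, and Section~\ref{sec:conclusions} lists some open questions. The two main proofs are completed in the Appendices.

\section{The Lasso Problem}\label{sec:problem}

\subsection{Formulation}

Let $X$ be an $m\times p$ design matrix whose columns $z_1,\ldots,z_p$ satisfy $0<\|z_i\|\le1$, and let $y\in\R^m$. We consider
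\begin{equation}\label{eq:lasso}
\min_\alpha\ f(\alpha)=\tfrac12\|X\alpha-y\|^2+\lambda\|\alpha\|_1 .
\end{equation}
The case $\lambda=0$ is least squares. Up to a scaling of the variables, it covers every convex quadratic that is bounded below, including ridge regression. We write $\alpha^*$ for a minimizer and $r=y-X\alpha$ for the residual. The optimality conditions give
\begin{equation}\label{eq:growth}
f(\alpha)-f(\alpha^*)\ge\tfrac12\|X(\alpha-\alpha^*)\|^2 .
\end{equation}
Unmarked norms are Euclidean or spectral. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\subsection{Related Work}

Saha and Tewari \cite{saha} proved an $\cO(1/k)$ rate for cyclic CD under an isotonicity assumption, and Beck and Tetruashvili \cite{beck} treated general smooth problems with a constant depending on $p$. For problem (\ref{eq:lasso}) with unit columns, Sun and Hong \cite{sunhong} obtained a bound of order $\|X\|^4\log^2(2p)R_0^2/k$, where $R_0$ is the radius of the initial level set. On correlated designs, $\|X\|^2$ is of order $p$. Sun and Ye \cite{sunye} showed that cyclic CD can indeed be $p^2$ times slower than SCD. Their example is invariant under permutations, so no reordering improves its asymptotic rate. Oswald and Zhou \cite{oswald} studied reordered Gauss-Seidel iterations, including those with one fixed permutation. This is the work closest to ours. Its bounds remove a logarithmic factor but remain polynomial in $\|X\|$.

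More is known when a new permutation is drawn at every pass \cite{leewright,kim}. For that method, Li and Sun \cite{lisun} recently proved a complexity bound matching that of independent sampling. In our setting no new randomness is available, and from the second pass onwards the iterate depends on the whole order.

For FW with $\kappa$ sampled features per iteration \cite{frandi}, Kerdreux \textit{et al.} \cite{kerdreux} proved a bound of $\cO(p/(\kappa\varepsilon))$ iterations, which again amounts to $\cO(1/\varepsilon)$ passes.

\section{Coordinate Descent Optimization}\label{sec:cd}

\subsection{The Standard Cyclic Algorithm}

The method is shown in Algorithm~\ref{alg:cd}. We write $h_k=f(\alpha^{(k)})-f(\alpha^*)$ for the error after $k$ passes. We speak of \emph{shuffled CD} when $\pi$ is uniformly random. Our results concern these plain passes, without the active-set iterations that Glmnet \cite{friedman} adds to them.

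\begin{algorithm}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a permutation $\pi$ of $\{1,\ldots,p\}$ and a point $\alpha=\alpha^{(0)}$.
\FOR{$k=1,2,\ldots$}
\FOR{$t=1,\ldots,p$}
\STATE $\alpha\leftarrow\alpha+\eta\,\be_{\pi_t}$, where $\eta=\argmin_{\eta'\in\R}f(\alpha+\eta'\be_{\pi_t})$.
\ENDFOR
\STATE $\alpha^{(k)}=\alpha$.
\ENDFOR
\end{algorithmic}
\caption{\label{alg:cd}Cyclic Coordinate Descent}
\end{algorithm}

\subsection{Theoretical Properties}

A well-known planar example shows that the order matters. Let $p\ge4$ be even, $\lambda=0$, $\alpha^{(0)}=0$, and let $z_i\in\R^2$ be the unit vector at angle $\gamma i$, where $\gamma$ is a half-turn divided by $p$. Take $y=z_{p/2}$, so that some solution has $\ell_1$-norm $1$. In the natural order, each update multiplies $\|r\|$ by $\cos\gamma$. Hence $h_k\ge\frac12(1-10k/p)$.

The next result gives a limit that holds for every order. It uses the equicorrelated design of \cite{sunye}, but studies the transient phase instead of the asymptotic one.

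\begin{proposition}\label{prop:lower}
For every $\lambda\ge0$, $k\ge1$ and $p\ge40k$, there is a problem with unit columns, $\|\alpha^*\|_1\le1$ and $h_0\le1$ on which CD from $\alpha^{(0)}=0$ has $h_k\ge1/(160\sqrt k)$ for every order.
\end{proposition}
\begin{proof}
Take $z_i=(\be_0+\be_i)/\sqrt2$ and $y=(1+2\lambda)\be_0/\sqrt2$ in $\R^{p+1}$. By symmetry we can assume the natural order. Put $\alpha_0=1-\sum_{i\ge1}\alpha_i$. Then $f(\alpha)\ge\frac14\sum_{i=0}^p\alpha_i^2+\lambda^2+\lambda$, with equality when $\alpha_1,\ldots,\alpha_p\ge0$. Thus $\alpha^*_i=1/(p+1)$, and update $i$ replaces $\alpha_0$ and $\alpha_i$ by their average.

Consequently, $(\alpha_0,\ldots,\alpha_p)$ is the law of a particle which starts at $0$ and, whenever update $i$ finds it in $\{0,i\}$, moves to a uniform point of that set. After $k$ passes it is at $1+G_1+\cdots+G_k$, provided this number is at most $p$, where the $G_j$ are independent geometric variables with mean $1$ and variance $2$. By Chebyshev's inequality, at most $5\sqrt k$ sites carry half of the mass. Hence $\sum_i\alpha_i^2\ge1/(20\sqrt k)$ and $h_k\ge\frac14\bigl(\frac1{20\sqrt k}-\frac1{p+1}\bigr)$.
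\end{proof}

\section{Shuffled Coordinate Descent for Least Squares}\label{sec:ls}

In this section $\lambda=0$, and we put $e=\alpha^*-\alpha^{(0)}$. Normalizing the columns leaves $h_k$ unchanged and does not increase any $|e_i|$, so we assume $\|z_i\|=1$. Restricting to the span of the columns, we also assume $m\le p$. An update acts on $X(\alpha^*-\alpha)$ as an orthogonal projection. Therefore
\[
h_k=\tfrac12\|T^kXe\|^2,\qquad T=T_p,\qquad T_t=(I-z_{\pi_t}z_{\pi_t}^T)\cdots(I-z_{\pi_1}z_{\pi_1}^T),
\]
with $T_0=I$. We generate $\pi$ by sorting independent uniform labels $\theta_1,\ldots,\theta_p\in(0,1)$.

\subsection{Convergence Analysis}

We first show that successive iterates become close at a rate almost free of $p$. We need a matrix Chernoff bound. If $Y_1,Y_2,\ldots$ is a finite adapted sequence of $d\times d$ matrices with $0\preceq Y_t\preceq I$, then with probability at least $1-d\exp(-\rho)$,
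\begin{equation}\label{eq:chernoff}
\tfrac12\textstyle\sum_t\E_{t-1}Y_t\preceq\sum_tY_t+\rho I .
\end{equation}
Indeed, $\log\E_{t-1}\exp(-Y_t)\preceq-\frac12\E_{t-1}Y_t$, so $\operatorname{tr}\exp\sum_t(\frac12\E_{t-1}Y_t-Y_t)$ is a supermartingale \cite{troppfreedman}, and (\ref{eq:chernoff}) follows from Markov's inequality.

\begin{lemma}\label{lem:regular}
Let $\rho\ge1$. With probability at least $1-3p\exp(-\rho)$, we have $\|T^k(I-T)\|^2\le C\rho/k$ for all $k\ge1$.
\end{lemma}
\begin{proof}
We claim that, with this probability,
\begin{equation}\label{eq:goodtime}
\min_{0\le t<p}\|X^TT_tw\|^2\le C\rho\|w\|^2\quad\text{for all }w .
\end{equation}
This is trivial if $p\le8\rho$, since $\|X\|^2\le p$. Otherwise, we apply (\ref{eq:chernoff}) three times. The scalars $\mathbf1[\theta_i<\frac12]$ show that at least $n=\lceil p/8\rceil$ labels are below $\frac12$. The matrices $\mathbf1[\theta_i\ge\frac12]z_iz_i^T$ then show that
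\[
\Sigma_t:=\textstyle\sum_{s>t}z_{\pi_s}z_{\pi_s}^T\succeq\frac14XX^T-\rho I\quad\text{for all }t<n .
\]
Finally, let $Y_t=T_{t-1}^Tz_{\pi_t}z_{\pi_t}^TT_{t-1}$, with the filtration generated by $\pi_1,\pi_2,\ldots$. These matrices sum to $I-T^TT\preceq I$, and $\E_tY_{t+1}\succeq\frac1pT_t^T\Sigma_tT_t$. Hence
\[
\frac1p\sum_{t<n}\Bigl(\tfrac14\|X^TT_tw\|^2-\rho\|w\|^2\Bigr)\le2(1+\rho)\|w\|^2,
\]
which proves (\ref{eq:goodtime}).

Now let $\|w\|=1$, $w_j=T^jw$ and $d_j=w_j-w_{j+1}$. The vectors $T_tw_j$ and $T_tw_{j+1}$ are separated by one update of each coordinate. So $T_td_j=X\eta$, where $\eta$ collects these updates. By Pythagoras' theorem, $\|\eta\|^2\le D_j:=\|w_j\|^2-\|w_{j+2}\|^2$. Choosing $t$ by applying (\ref{eq:goodtime}) to $d_j$, we get
\[
\|d_{j+1}\|^2\le\|T_td_j\|^2=\eta^TX^TT_td_j\le\sqrt{C\rho D_j}\,\|d_j\|\le\tfrac12\|d_j\|^2+C\rho D_j .
\]
Since $\sum_jD_j\le2$ and $\|d_0\|\le2$, summing gives $\sum_{j=1}^k\|d_j\|^2\le C\rho$. The sequence $\|d_j\|$ is nonincreasing, and the lemma follows.
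\end{proof}

\begin{theorem}\label{thm:ls}
Let $\lambda=0$. For every design and every $k\ge1$, shuffled CD satisfies
\[
\E\,h_k\le\frac{C\log^6(2pk)}{\sqrt k}\,\bigl(\|\alpha^{(0)}-\alpha^*\|^2+h_0\bigr).
\]
Moreover, $\E\sup h_k\le C\delta^2\log^6(2pk)/\sqrt k$, where the supremum is over all responses and starting points such that $\|\alpha^{(0)}-\alpha^*\|_1\le\delta$ for some minimizer $\alpha^*$.
\end{theorem}

The proof is in Appendix~A. We write $Xe=\omega u+(I-T)u$ with $\omega=1/\sqrt k$. In view of Lemma~\ref{lem:regular}, it suffices to bound $\omega\|u\|^2$, and this is the main step. The order enters the equations through a skew-symmetric matrix, which we factor using Fourier series in the labels. A concentration inequality then shows that the relevant quadratic form is nearly invariant under the Hilbert transform.

\subsection{Relation to Gauss-Seidel and Kaczmarz Iterations}

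Let $A=X^TX$ be positive definite, with unit diagonal and smallest eigenvalue $\mu$. Theorem~\ref{thm:ls} says that, after one random reordering, Gauss-Seidel halves the expected energy error of any given starting point in $\tilde\cO(\mu^{-2})$ passes, however large $\|A\|$ is. This does not contradict \cite{sunye}. Modes that survive for $p^2$ passes do exist, but a starting point chosen independently of the order puts little energy in them.

The matrix $T$ also propagates the error of the Kaczmarz method for a consistent system with rows $z_i^T$. Since $T^T$ has the same law as $T$, the second part of the theorem bounds the largest residual of that method:
\[
\E\sup_{\|w\|\le1}\|X^TT^kw\|_\infty^2\le C\log^6(2pk)/\sqrt k .
\]

\section{Shuffled Coordinate Descent for Lasso Problems}\label{sec:lasso}

\subsection{A Lower Bound}

The bounds of \cite{sunhong,shwartz} have the same form with and without the $\ell_1$ penalty, so one might expect Theorem~\ref{thm:ls} to extend to the Lasso. It does not.

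\begin{theorem}\label{thm:lasso}
For every sufficiently large power of two $k$, there is a Lasso problem such that
\begin{itemize}
\item $\log p\le C\log^{11}k$, $\frac14\le\|z_i\|\le1$, $\|y\|\le1$ and $\lambda\ge\frac12\|X^Ty\|_\infty$;
\item the level set $\{\alpha:f(\alpha)\le f(0)\}$ lies in the unit $\ell_1$-ball;
\item with probability at least $1-3/k$, shuffled CD from $\alpha^{(0)}=0$ has $h_k\ge c\log^{-32}k$.
\end{itemize}
In particular, no bound of the form $\E\,h_k=\cO(k^{-a}\log^b(2pk))$ with $a>0$ holds on this class of problems.
\end{theorem}

The proof is in Appendix~B. Soft-thresholding skips an inactive feature unless its correlation with the residual exceeds $\lambda$. If each feature has many copies, the residual therefore decides which feature is updated next, whatever the order. We make the residual travel along a curve on which it selects the features of a prescribed slow sequence. A sign matrix of order $n$ with triangular pattern can be factored with vectors of squared norm $\cO(\log n)$, and for this reason the selection costs only logarithmic factors.

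\subsection{Restoring the Frank-Wolfe Rate}

In all the slow examples, the residual moves far during a pass while the objective hardly changes. Convexity turns such a movement into progress. Let $\alpha_{[0]},\ldots,\alpha_{[p]}$ be the iterates within a pass, and let $r_0,\ldots,r_p$ be their residuals. Let $t$ maximize $\|r_t-r_0\|$. The \emph{midpoint step} ends the pass at the better of $\alpha_{[p]}$ and $\frac12(\alpha_{[0]}+\alpha_{[t]})$. A pass still costs $\cO(mp)$ operations.

\begin{proposition}\label{prop:mid}
Suppose the initial level set lies in the $\ell_1$-ball of radius $\delta$. Then CD with the midpoint step satisfies $h_k\le256\,\delta^2/k$ for every order and every $k\ge1$.
\end{proposition}
\begin{proof}
Consider pass $k+1$ and put $D=\|r_t-r_0\|\le2\delta$. By the optimality of each update, the numbers $z_{\pi_s}^T(r_s-r_p)$ are the coordinates of a subgradient of $f$ at $\alpha_{[p]}$. They are at most $2D$ in absolute value, so $h_{k+1}\le4\delta D$. The midpoint has objective at most $f(\alpha_{[0]})-D^2/8$. Hence $h_1\le8\delta^2$ and $h_{k+1}+h_{k+1}^2/(128\delta^2)\le h_k$. The claim follows by induction.
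\end{proof}

Table~\ref{tab} summarizes the resulting picture.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|llll|}
\hline
\textbf{Approach}&\textbf{Problem}&\textbf{Passes}&\textbf{Reference}\\
\hline
Frank-Wolfe&Constrained Lasso&$\cO(1/\varepsilon)$&\cite{jaggi}\\
SCD&Lasso&$\cO(1/\varepsilon)$&\cite{shwartz}\\
CD, worst order&Least squares&$\Omega(p)$&Section~\ref{sec:cd}\\
CD, shuffled once&Least squares&$\tilde\Theta(1/\varepsilon^2)$&Thm.~\ref{thm:ls}, Prop.~\ref{prop:lower}\\
CD, shuffled once&Lasso&$\ge\exp(c\,\varepsilon^{-1/32})$&Thm.~\ref{thm:lasso}\\
CD with midpoint step&Lasso&$\cO(1/\varepsilon)$&Prop.~\ref{prop:mid}\\
\hline
\end{tabular}
\caption{\label{tab}Worst-case number of passes needed for accuracy $\varepsilon$, for large $p$ and unit $\ell_1$ scale. The tilde hides powers of $\log(p/\varepsilon)$.}
\end{table}

\section{Conclusions and Perspectives}\label{sec:conclusions}

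We have shown that one shuffle almost removes the dimension from the complexity of cyclic CD on least squares, at the price of a $1/\sqrt k$ rate, and that it fails to do so on the Lasso.

We have not optimized the powers of the logarithms, and we do not know whether Theorem~\ref{thm:ls} needs any. The problem in Theorem~\ref{thm:lasso} is artificial, has quasi-polynomially many features in $k$, and has column norms that agree only up to a constant factor. It would be interesting to find a standardized example of polynomial size, and to identify natural conditions on the design under which Theorem~\ref{thm:ls} does extend to the Lasso.

\begin{thebibliography}{99}\small
\bibitem{beck} A.~Beck and L.~Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem{delapena} V.~H. de la Pe\~na and S.~J. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. \emph{Ann. Probab.}, 23, 1995.
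\bibitem{frandi} E.~Frandi, R.~\~Nanculef, S.~Lodi, C.~Sartori and J.~A.~K. Suykens. Fast and scalable Lasso via stochastic Frank-Wolfe methods with a convergence guarantee. arXiv:1510.07169, 2015.
\bibitem{friedman} J.~Friedman, T.~Hastie and R.~Tibshirani. Regularization paths for generalized linear models via coordinate descent. \emph{J. Stat. Softw.}, 33, 2010.
\bibitem{jaggi} M.~Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.
\bibitem{kerdreux} T.~Kerdreux, F.~Pedregosa and A.~d'Aspremont. Frank-Wolfe with subsampling oracle. arXiv:1803.07348, 2018.
\bibitem{kim} D.~Kim, J.~Lee and C.~Yun. Provable benefit of random permutations over uniform sampling in stochastic coordinate descent. arXiv:2505.23152, 2025.
\bibitem{kwapien} S.~Kwapie\'n and A.~Pe\l czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34, 1970.
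\bibitem{leewright} C.-P. Lee and S.~J. Wright. Random permutations fix a worst case for cyclic coordinate descent. arXiv:1607.08320, 2016.
\bibitem{lisun} X.~Li and R.~Sun. Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654, 2026.
\bibitem{oswald} P.~Oswald and W.~Zhou. Random reordering in SOR-type methods. \emph{Numer. Math.}, 135, 2017.
\bibitem{saha} A.~Saha and A.~Tewari. On the finite time convergence of cyclic coordinate descent methods. arXiv:1005.2146, 2010.
\bibitem{shwartz} S.~Shalev-Shwartz and A.~Tewari. Stochastic methods for $\ell_1$-regularized loss minimization. \emph{J. Mach. Learn. Res.}, 12, 2011.
\bibitem{sunhong} R.~Sun and M.~Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. arXiv:1512.04680, 2015.
\bibitem{sunye} R.~Sun and Y.~Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130, 2016.
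\bibitem{tibshirani} R.~Tibshirani. Regression shrinkage and selection via the Lasso. \emph{J. R. Stat. Soc. B}, 58, 1996.
\bibitem{troppfreedman} J.~A. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 16, 2011.
\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\end{thebibliography}

\section*{Appendix A: proof of Theorem~\ref{thm:ls}}

We use two standard results.
\begin{itemize}
\item \emph{Matrix Bernstein inequality} \cite{tropp}. Let $Y_i$ be independent centered $d_1\times d_2$ matrices with $\|Y_i\|\le B$, and suppose $\|\sum\E Y_iY_i^T\|$ and $\|\sum\E Y_i^TY_i\|$ are at most $v$. Then $\|\sum Y_i\|\le\sqrt{2v\rho}+B\rho$, except with probability $(d_1+d_2)\exp(-\rho)$.
\item \emph{Decoupling} \cite{delapena}. Let $b_i$ be independent, let $(b_i')$ be an independent copy of $(b_i)$, and let $F_{ij}$ take values in a Banach space. Then
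\[
\textstyle\mathbb P\bigl(\|\sum_{i\ne j}F_{ij}(b_i,b_j)\|\ge t\bigr)\le C\,\mathbb P\bigl(C\|\sum_{i\ne j}F_{ij}(b_i,b_j')\|\ge t\bigr).
\]
\end{itemize}

\begin{lemma}\label{lem:chaos}
Let $\rho\ge1$, and let $Z$ have independent centered rows $a_1^T,\ldots,a_p^T$, with $a_i\in\R^d$ and $\|a_i\|^2\le\rho$. Let $0\prec Q\preceq I$ be deterministic, $G=\E Z^TQZ$ and $\tau=C_1\rho^4$, where $C_1$ is a large absolute constant. Except with probability $Cp(p+d)\exp(-\rho)$,
\[
\tfrac12(G+\tau I)\preceq Z^TQZ+\tau I\preceq\tfrac32(G+\tau I).
\]
\end{lemma}
\begin{proof}
Put $b_i=(G+\tau I)^{-1/2}a_i$ and $\epsilon^2=\rho/\tau$. Then $\|b_i\|\le\epsilon$ and $\sum_iQ_{ii}\E b_ib_i^T\preceq I$. We must show that $\sum_{i,j}Q_{ij}b_ib_j^T$ is within $\frac12$ of its mean.

Bernstein's inequality with $B=v=\epsilon^2$ bounds both $\sum_iQ_{ii}(b_ib_i^T-\E b_ib_i^T)$ and $\sum_iQ_{ii}b_ib_i'^T$ by $C\epsilon\rho$. By decoupling, it remains to bound
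\[
\textstyle\sum_{i,j}Q_{ij}b_ib_j'^T=\sum_jc_jb_j'^T,\qquad c_j=\sum_iQ_{ij}b_i .
\]
Since $\sum_iQ_{ij}^2\le Q_{jj}$, Bernstein's inequality gives $\|c_j\|\le3\epsilon\rho\sqrt{Q_{jj}}$ for all $j$. The matrix with columns $c_j$ is $\sum_ib_i(Q\be_i)^T$. For this sum we can take $B=\epsilon$ and $v=1$, so its norm is at most $3\rho$.

Condition on a family $(b_i)$ satisfying these bounds. The terms $c_jb_j'^T$ are independent and centered, have norm at most $3\epsilon^2\rho$, and satisfy
\[
\textstyle\bigl\|\sum_j\E\|b_j'\|^2c_jc_j^T\bigr\|\le9\epsilon^2\rho^2,\qquad\bigl\|\sum_j\|c_j\|^2\,\E b_j'b_j'^T\bigr\|\le9\epsilon^2\rho^2 .
\]
A last application of Bernstein's inequality bounds the total deviation by $C\epsilon\rho^{3/2}=C/\sqrt{C_1}\le\frac12$.
\end{proof}

Fix $k$, and put $N=(2pk)^4$, $\rho=8\log(2pk)$, $\omega=1/\sqrt k$, $A=X^TX$ and $Q=\omega(\omega I+A)^{-1}$. Note that $\|Q^{1/2}X^T\|\le\sqrt\omega\le1$.

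For any $u$ we have $(I-T)u=X\eta$, where the updates satisfy $\eta_i=z_i^Tu-\sum_{\theta_j<\theta_i}A_{ij}\eta_j$. Equivalently,
\begin{equation}\label{eq:pass}
X^Tu=\bigl(\tfrac12I+\tfrac12A+K\bigr)\eta,\qquad K_{ij}=\tfrac12\sign(\theta_i-\theta_j)A_{ij} .
\end{equation}
We factor the skew-symmetric matrix $K$ by Fourier series, a classical device in the study of triangular truncation (see \cite{kwapien} for its logarithmic norm). Let $\phi(\theta)\in\R^{2N}$ have the blocks $(\cos2\pi n\theta,\sin2\pi n\theta)/\sqrt{\pi n}$ for $1\le n\le N$. Then $\E\phi(\theta_i)=0$ and $\|\phi\|^2\le\rho$. Let $H_0$ rotate each block by a right angle, so that
\[
\phi(\theta)^TH_0\phi(\theta')=\sum_{n\le N}\frac{\sin2\pi nx}{\pi n},\qquad x=\theta-\theta' .
\]
For $0<|x|<1$, summation by parts shows that this differs from $\frac12\sign(x)-x$ by at most $1/(2\pi N\operatorname{dist}(x,\mathbb Z))$.

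Let $H=I\otimes H_0$. Let $Z$ have rows $z_i\otimes\phi(\theta_i)$, and let $V$ have rows $z_i\otimes(\phi(\theta_i)-\phi(0))$. Except with probability $1/k$, the points $0,\theta_1,\ldots,\theta_p$ are pairwise at least $(2pk)^{-3}$ apart modulo $1$. In $VHV^T$ the linear terms cancel, and each entry differs from that of $K$ by at most $1/(2p)$. Hence
\begin{equation}\label{eq:factor}
K=VHV^T+E,\qquad\|E\|\le\tfrac12 .
\end{equation}
The matrix $G=(\sum_iQ_{ii}z_iz_i^T)\otimes\E\phi\phi^T$ commutes with the orthogonal matrix $H$. Except with probability $C/k$, Lemma~\ref{lem:chaos} therefore gives $\|Q^{1/2}Zs\|^2\le3\|Q^{1/2}ZHs\|^2+2\tau\|s\|^2$ for all $s$. Also $Z-V=X^T(I\otimes\phi(0)^T)$, so $\|Q^{1/2}(Z-V)\|\le\sqrt\rho\le\sqrt\tau$. Thus
\begin{equation}\label{eq:hilbert}
\|Q^{1/2}Vs\|\le2\|Q^{1/2}VHs\|+5\sqrt\tau\|s\|\quad\text{for all }s .
\end{equation}

\begin{lemma}\label{lem:resolvent}
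Assume (\ref{eq:factor}) and (\ref{eq:hilbert}). For every $e$, the solution $u$ of $\omega u+(I-T)u=Xe$ satisfies
\[
\omega\|u\|^2\le C\bigl(\|e\|^2+\|Xe\|^2+\tau\|V^Te\|^2\bigr).
\]
\end{lemma}
\begin{proof}
The solution exists because $\|T\|\le1$. With $\eta$ as in (\ref{eq:pass}), we have $X(e-\eta)=\omega u$. Define $P\ge0$ by $P^2=\|e\|^2+u^TXe$. By (\ref{eq:pass}) and the skew-symmetry of $K$,
\[
P^2=\|e\|^2+\omega\|u\|^2+\tfrac12\|\eta\|^2+\tfrac12\|X\eta\|^2 .
\]
Put $s=V^T\eta$. Equations (\ref{eq:pass}) and (\ref{eq:factor}) give
\begin{equation}\label{eq:VHs}
VHs=X^Tu-\tfrac12X^TX\eta-(\tfrac12I+E)\eta .
\end{equation}
Hence $\|Q^{1/2}VHs\|\le CP$. Moreover, $\|Q^{-1/2}(e-\eta)\|^2=\|e-\eta\|^2+\omega\|u\|^2\le CP^2$. By the Cauchy-Schwarz inequality and (\ref{eq:hilbert}),
\[
\|s\|^2=s^TV^Te-(Vs)^T(e-\eta)\le\|s\|\|V^Te\|+C\bigl(P+\sqrt\tau\|s\|\bigr)P .
\]
It follows that $\|s\|\le\|V^Te\|+C\sqrt\tau P$. Now multiply (\ref{eq:VHs}) by $e^T$:
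\begin{align*}
P^2&=\|e\|^2+(V^Te)^THs+\tfrac12(Xe)^TX\eta+e^T(\tfrac12I+E)\eta\\
&\le\|V^Te\|^2+CP\bigl(\|e\|+\|Xe\|+\sqrt\tau\|V^Te\|\bigr).
\end{align*}
Solving this inequality for $P$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Except with probability $C/k$, Lemmas~\ref{lem:regular} and~\ref{lem:resolvent} both apply. Then, for all $e$,
\[
\|T^kXe\|^2\le\bigl(\omega+C\sqrt{\rho/k}\bigr)^2\|u\|^2\le\frac{C\rho}{\sqrt k}\bigl(\|e\|^2+\|Xe\|^2+\rho^4\|V^Te\|^2\bigr).
\]
On the exceptional event we use $\|T^kXe\|\le\|Xe\|$. For fixed $e$, the independence of the labels gives $\E\|V^Te\|^2\le\rho(\|e\|^2+\|Xe\|^2)$, which proves the first bound. The second follows because $\|e\|$ and $\|Xe\|$ are at most $\|e\|_1$, and $\|V^Te\|\le2\sqrt\rho\,\|e\|_1$.
\end{proof}

\section*{Appendix B: proof of Theorem~\ref{thm:lasso}}

Let $k=2^q$ with $q$ large, and put $\ell=q^{-10}8^{-q}$. The design consists of many copies of finitely many vectors, which we call \emph{types}. We write down a \emph{script} of updates, choose the types and the response so that the script is consistent with CD, and choose the numbers of copies so that almost every order carries it out. The problem is rescaled only at the end.

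\subsection*{The clock}

\begin{lemma}\label{lem:clock}
There are a continuous curve $g$ in the unit ball of a Hilbert space and a $2$-Lipschitz function $S$ such that $\langle g(x'),\int_{x-1}^xg\rangle=S(x-x')$ and
\[
S(u)-S(0)\ge q^{-4}\min\{|u|,|u-1|,1\}-\ell\quad\text{for all }u\in\R .
\]
\end{lemma}
\begin{proof}
Put $\gamma=q^{-2}$ and $\omega_n=2\pi n-\gamma$. The functions
\[
\cK_0(u)=\frac1{2\sin(\gamma/2)}\sum_{n=1}^{1/\ell}\frac{\omega_n}{n^2}\cos\omega_nu,\qquad\cK_1(u)=\Bigl(1-\frac{|u|}2\Bigr)_+\cos\frac{3\pi u}2
\]
are positive definite, and $\cK_0(0)=\cO(q^3)$. So $\cK=20q^{-4}(\cK_0+\cK_1)$ has $\cK(0)\le1$, and there is a curve with $\langle g(x),g(x')\rangle=\cK(x-x')$. Let $S$, $S_0$, $S_1$ be the integrals of $\cK$, $\cK_0$, $\cK_1$ over $[u-1,u]$. They are symmetric about $\frac12$, so we can assume $u\le\frac12$.

Integration gives $S_0(u)=-\sum_nn^{-2}\cos(2\pi nu+\gamma(\frac12-u))$. In particular, $S_0(u)-S_0(0)\ge-\gamma^2$ for all $u$. On $[-2,\frac12]$, setting $\gamma=0$ in this formula changes its derivative by $\cO(\gamma\log(1/\ell))=\cO(1/q)$. With $\nu=\operatorname{dist}(u,\mathbb Z)$, we have $\sum_{n=1}^\infty n^{-2}(1-\cos2\pi nu)=\pi^2\nu(1-\nu)$. Therefore
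\[
S_0(u)-S_0(0)\ge4\nu-2\ell-C|u|/q\quad\text{on }[-2,\tfrac12].
\]
The function $S_1$ is $2$-Lipschitz and vanishes for $u\le-2$. It has $S_1(0)=-\frac1{3\pi}+\frac2{9\pi^2}<-\frac1{15}$ and $S_1(-1)=\frac1{3\pi}+\frac2{9\pi^2}>0$. Comparing $u$ with the nearest integer, we see that $S_0+S_1$ exceeds its value at $0$ by at least $|u|-2\ell$ when $|u|\le\frac12$, and by at least $\frac1{20}$ when $u\le-\frac12$.
\end{proof}

\subsection*{The script}

For $j=0,\ldots,k$, divide $[j,j+1)$ into intervals of equal length $\ell_j$. These form \emph{generation} $j$. For $j\le q$ take $\ell_j=q^{-10}8^{-j}$, so that $\ell_q=\ell$. After that, let the lengths alternate as $\ell/2,\ell,\ell/2,\ldots$. There is one type for each interval, and two more types called the \emph{lock} and the \emph{switch}.

To \emph{insert} an interval $J$ is to raise its weight from $0$ to $|J|$. To \emph{remove} it is to reset its weight to $0$. The first pass inserts generation $0$ from left to right, then the lock with weight $1$, and then the switch with weight $1$. For $j\ge1$, pass $j+1$ replaces generation $j-1$ by generation $j$, through the following \emph{steps}, taken from left to right.
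\begin{itemize}
\item If $\ell_j<\ell_{j-1}$, a step removes one interval $J$. It then inserts, from left to right, the eight or two intervals covering $J+1$, which we call the \emph{children} of $J$.
\item If $\ell_j>\ell_{j-1}$, a step removes two children of the same interval, from left to right. It then inserts their union shifted by $1$.
\end{itemize}
Steps are numbered consecutively over the whole script. A step \emph{ends at time $x$} if the intervals present after it tile $[x-1,x)$. There is one further move: at the end of the second pass, the weight of the lock increases by $2q^2/(4q^4+1)$.

The \emph{slot} of an interval $J$ of generation $q$ consists of $J$ and all later intervals contained in $J+\mathbb Z$. They follow the pattern: whole interval, left half, right half, whole interval, and so on.

\subsection*{The columns}

Define $\psi$ on $[0,k+1]$ by $\psi(k+1)=1$ and $\psi'=q^5\ell_j$ on $(j,j+1)$. Its total increase is at most $2q^{-5}$. The vector $v_J$ of an interval $J$ is the orthogonal sum of the following parts, where all the vectors $\bu_0,\bu_1,\be_\bullet,\chi_\bullet,\xi_\bullet$ are orthonormal.
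\begin{itemize}
\item The \emph{smooth part} consists of the average of $g$ over $J$, one coordinate equal to the average $\psi_J$ of $\psi$ over $J$, and $\bu_0$. In generation $0$ we also add $\bu_1$.
\item The \emph{private part} is $\be_J$.
\item The \emph{link} contains $q\chi_s$ if step $s$ inserts $J$, and $-q\chi_{s-1}$ if step $s$ removes $J$.
\item The \emph{trigger} is $q^2t_J$. In generations $j<q$, let $t_J=\xi_J+\frac12\sum_{J'}\xi_{J'}$, where $J'$ runs over the eight children. Each slot has its own plane, orthogonal to everything else, containing
\[
a=(1,0),\qquad b=\tfrac1{11}(9,4),\qquad d=\tfrac1{11}(3,-2).
\]
In generation $q$, let $t_J=\xi_J+a$. In later generations, let $t_J$ be $a$ for a whole interval, $2b$ for a left half and $2d$ for a right half.
\end{itemize}
The planar vectors are chosen so that
\begin{equation}\label{eq:gadget}
b^T(a-b)>0,\quad d^T(a-b-d)>0,\quad a^T(b+d-a)>0,\quad b^Td>0 .
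\end{equation}
Finally, let $v_{\rm lock}=2q^2\bu_1+\be_{\rm lock}$ and $v_{\rm switch}=-q^2\bu_0+\be_{\rm switch}$. All the norms lie between $0.6q^2$ and $2.1q^2$.

The \emph{state} $w$ is the sum of these vectors with their current weights. For a type $\tau$, let $\beta_\tau$ be the value of $\langle v_\tau,w\rangle$ just after $\tau$ is inserted. Define the \emph{slack} of $\tau$ as $\sigma_\tau=\langle v_\tau,w\rangle-\beta_\tau$. An interval is \emph{pending} from the first removal in the step that inserts it until its insertion. The intervals of generation $0$ are pending from the start.

\begin{lemma}\label{lem:slack}
In every state of the script, every interval $J$ that is not pending has $\sigma_J\ge0$. Just before $J$ is removed, $\sigma_J\ge|J|\,\|v_J\|^2$.
\end{lemma}
\begin{proof}
Let $J$ belong to generation $j$. In every state, its private part, link and trigger contribute $\cO(\ell_j)$, $\cO(q^2\ell_j)$ and $\cO(q^4\ell_j)$ to $\langle v_J,w\rangle$. Two intervals of generation $0$ have a nonnegative inner product, and so do two intervals inserted in the same step. Indeed, $\bu_0$ compensates for the term involving $g$, and all the other terms are nonnegative.

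Suppose $j=0$. After its insertion, $J$ keeps a nonnegative slack while the rest of its generation is inserted. The lock then adds at least $2q^2$, the switch subtracts $q^2$, and all other changes total $\cO(1)$. This proves both claims.

Suppose $j\ge1$. Before the switch is inserted, $\sigma_J\ge q^2-\cO(1)$. From the insertion of $J$ to the end of that step, $\sigma_J\ge0$ by the observation on inner products. Let that step end at time $x_J$. It remains to consider a state produced by a move of a step ending at time $x\ne x_J$. We include the state after the first pass, with $x=1$.

Put $u=x-x_J$ and $\Psi(x)=\int_{x-1}^x\psi$. The smooth part contributes
\begin{equation}\label{eq:smooth}
S(u)-S(0)+\psi_J\bigl(\Psi(x)-\Psi(x_J)\bigr)
\end{equation}
to $\sigma_J$, up to an error due to the length of $J$ and to unfinished steps. This error is always $\cO(\ell_0)$, and it is $\cO(\ell_j)$ if $u>-\frac12$. The function $\Psi$ is increasing, and $|\Psi(x)-\Psi(x_J)|\le2q^{-5}\min\{|u|,1\}$. By Lemma~\ref{lem:clock}, the quantity (\ref{eq:smooth}) is therefore at least $-\ell\ge-2\ell_j$ for all $u$. In each of four ranges of $u$, one positive term dominates all the negative ones.

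\emph{Case $u\le-\frac12$.} Here (\ref{eq:smooth}) is at least $q^{-4}/3$, and everything else is $\cO(q^{-6})$.

\emph{Case $-\frac12<u<0$.} The intervals that the step of $J$ will remove are all present. If $j\le q$, the trigger contributes $q^4(\frac12\cdot8\ell_j-\ell_j\|t_J\|^2)\ge q^4\ell_j$ to the slack. If $j>q$, it contributes at least $cq^4\ell_j$, by the first three inequalities in (\ref{eq:gadget}). The other terms total at least $-Cq^2\ell_j$.

\emph{Case $0<u<\frac12$.} The trigger contributes a nonnegative amount, since $b^Td>0$. Let $s$ be the step that inserted $J$. Step $s+1$ has already removed an interval carrying $-q\chi_s$, and its length is at least $\ell_j/2$. This adds at least $q^2\ell_j/2$ to the slack. The only other changes in the link come from later insertions in step $s$, and they are nonnegative. The remaining terms total at least $-C\ell_j$.

\emph{Case $u\ge\frac12$.} We have $\psi'\ge q^5\ell_j/8$ on $[x_J-1,x_J+\frac12]$, so the last term in (\ref{eq:smooth}) is at least $q^5\ell_j/32$. The other terms total at least $-Cq^4\ell_j$, and $|J|\,\|v_J\|^2=\cO(q^4\ell_j)$. The state just before the removal of $J$ falls in this case, so the second claim also follows.
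\end{proof}

\subsection*{The response}

Put $\lambda=q^5$ and $\bar\beta=S(0)+2-q^2$, and let
\[
y=(\bar\beta+\lambda)\bu_0+\sum_\tau y_\tau\be_\tau,\qquad y_\tau=\beta_\tau+\lambda-(\bar\beta+\lambda)\langle v_\tau,\bu_0\rangle .
\]
Then $\langle v_\tau,y\rangle=\beta_\tau+\lambda$, so that $\sigma_\tau=\lambda-\langle v_\tau,y-w\rangle$. Along the script, $\beta_\tau$ and $\sigma_\tau$ are $\cO(q^4)$. Hence $\|X^Ty\|_\infty\le2\lambda$ and $\sigma_\tau\le2\lambda$. The latter bound means that CD updates a coefficient $\alpha_i\ge0$ of type $\tau$ by
\begin{equation}\label{eq:update}
\alpha_i\leftarrow\bigl(\alpha_i-\sigma_\tau/\|v_\tau\|^2\bigr)_+ .
\end{equation}

We next bound $\|y\|$. On generation $j$ we have $1-\psi=\cO(q^5(\ell_j+k\ell))$. For an interval $J$ of generation $j\ge1$, it follows that $y_J=\beta_J-\bar\beta=\cO(q^5(\ell_j+k\ell))$. Since $k^3\ell=\ell_0$, the squares of these entries sum to at most
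\[
Cq^{10}\sum_j\ell_j^{-1}(\ell_j+k\ell)^2\le Cq^{10}(\ell_0+k^3\ell)\le C .
\]
The $q^{10}$ entries of generation $0$ are $\cO(q^2)$, and those of the lock and the switch are $\cO(q^7)$. Thus $\|y\|=\cO(q^7)$.

\subsection*{The multiplicities}

Define the \emph{block} of an interval $J$ recursively. In generation $q$, it is the slot of $J$, listed from left to right. In earlier generations, it is $J$ followed by the blocks of its children, from left to right. List the blocks of generation $0$ from left to right, followed by the lock and the switch. This list contains each of the $n$ types once, where $k\le n\le2^{Cq}$. Restricted to generations $j-1$ and $j$, it is exactly the sequence of removals and insertions of pass $j+1$.

Scan an order of the columns once, waiting for each type of the list in turn. Let $P(\tau)$ be the position at which $\tau$ is found. If $\tau$ is inserted by a step, let $\tau^-$ be the first interval removed by that step. Otherwise, let $\tau^-$ denote the start of the list, with $P(\tau^-)=0$. Call the order \emph{good} if all the positions $P(\tau)$ exist and no column of type $\tau$ lies strictly between $P(\tau^-)$ and $P(\tau)$.

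\begin{lemma}\label{lem:order}
The numbers of copies can be chosen so that $\log p=\cO(q^{11})$ and a uniformly random order is good with probability at least $1-3/n$.
\end{lemma}
\begin{proof}
We assign increasing \emph{ranks} $0,1,2,\ldots$ as follows. The first ranks go to the switch, the lock, and generation $0$ from right to left. Each of the generations $1,\ldots,q$ in turn receives eight ranks, which are given to each family of children from right to left. The last three ranks go to the later whole intervals, right halves and left halves, in this order. There are $\cO(q^{10})$ ranks, and every type listed strictly between $\tau^-$ and $\tau$ has a larger rank than $\tau$.

Let $W=\sum_\tau n^{3\operatorname{rank}(\tau)}$ and $n_0=n^2W$. Give type $\tau$ exactly $n\,n_0^2\,n^{3\operatorname{rank}(\tau)}$ copies. Then $\log p=\cO(q^{11})$.

Suppose first that columns are drawn independently, with replacement. A given type of smaller rank appears during the wait for $\tau'$ with probability at most $n^{-3}$, and there are at most $n^2$ such pairs of types. The expected total wait is at most $nW$, so the wait exceeds $n_0$ with probability at most $1/n$. Finally, the laws of the first $n_0$ draws with and without replacement differ in total variation by at most $n_0^2/p\le1/n$.
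\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
We show by induction on the updates that, for a good order, CD from zero follows the script and stores the weight of $\tau$ at position $P(\tau)$. Within each pass, the positions of the scripted moves are met in the right order. Just before $\tau$ is inserted, its slack is $-\|v_\tau\|^2$ times its prescribed weight, by the definition of $\beta_\tau$. So (\ref{eq:update}) performs the insertion. By Lemma~\ref{lem:slack}, it also performs each removal.

Every other interval column met in a pass has coefficient zero. Its type is not pending, because the order is good. By Lemma~\ref{lem:slack}, the coefficient stays zero.

No copy of the lock precedes $P({\rm lock})$, and no copy of the switch precedes $P({\rm switch})$. These positions follow those of all the scripted interval moves. When they are reached, the interval weights sum to $1$, so the switch has zero slack once it is inserted. The lock has zero slack too, except in the second pass, where the removal of generation $0$ lowers it to $-2q^2$. Update (\ref{eq:update}) then makes the scripted increase. This completes the induction.

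After $k$ passes the time is $k$, and some step of the next pass ends at time $k+\frac12$. The inner products of these two states with $g(k)$ differ by $S(\frac12)-S(0)\ge q^{-4}/3$. Both iterates have error at most $h_k$. By (\ref{eq:growth}), we get $q^{-4}/3\le2\sqrt{2h_k}$, that is, $h_k\ge q^{-8}/72$.

It remains to rescale. On the level set of zero, $\|\alpha\|_1\le\|y\|^2/(2\lambda)=\cO(q^9)$. Let $\mu=\max_\tau\|v_\tau\|$, and divide $X$ by $\mu$, $y$ by $\mu q^{10}$ and $\lambda$ by $\mu^2q^{10}$. This divides the iterates and the level set by $q^{10}$, and the objective by $\mu^2q^{20}=\cO(q^{24})$. The finitely many vectors involved can be placed isometrically in some $\R^m$. The resulting problem has all the stated properties, and $h_k\ge cq^{-32}$ for every good order.
\end{proof}

\end{document}
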